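\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Convergence to a single equilibrium\\ in mixed-integer ordinal potential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the agents of a mixed-integer potential game can converge to one Nash equilibrium through unilateral improvements. We give a distributed algorithm, based on inexact responses, with two guarantees: i) under a generalized ordinal potential, every accumulation point is an equilibrium; ii) under an ordinal potential with smooth coupling and subanalytic data, the whole sequence has finite length and converges to an equilibrium at a polynomial rate. No convexity, differentiability of the costs, or knowledge of the potential is needed. We also show that the proximal-like method of Fabiani et al.\ converges for exact potentials of this type with Lipschitz coupling gradient, but that its accumulation-point theorem fails for ordinal ones. Two further examples show that no improvement dynamics achieves ii) if the potential is only generalized ordinal or if subanalyticity is dropped.
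\end{abstract}

\section{Introduction}\label{sec:intro}

In a finite potential game, every sequence of profitable unilateral deviations ends at a Nash equilibrium \cite{MS96}. This is no longer so when the agents also control continuous variables, as in a mixed-integer Nash equilibrium problem (MI-NEP). The potential still converges, but the strategies may not, and an on/off decision may be reversed forever.

Fabiani, Franci, Sagratella, Schmidt and Staudigl \cite{FFSSS22} proposed for MI-NEPs a Gauss--Seidel best-response (BR) method with a vanishing proximal penalty, building on \cite{FPS11}. Their main theorem states that, with exact responses and a generalized ordinal potential, every accumulation point is a mixed-integer Nash equilibrium (MI-NE). They allow inexact responses when the potential is exact. The related results for potential games in \cite{FPS11,NTX21,FFSS24} also concern accumulation points. It is known, moreover, that equilibria can be approached by unilateral improvements \cite{Kuk11}, and that approximate ones can be reached in finitely many steps \cite{Sag17}. Other methods for MI-NEPs rely on monotonicity \cite{FS23} or on centralized branch-and-cut \cite{DHSS25}.

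Convergence of the whole sequence is well understood when all blocks minimize one function satisfying a \L ojasiewicz inequality \cite{ABRS10,XY17,LUZ15}. That theory does not settle our problem, for two reasons. First, a fixed proximal penalty gives a critical point, whereas an MI-NE must withstand distant deviations as well. Second, the proofs compare each step with the decrease of the common objective. An ordinal potential shares only the \emph{sign} of its variations with the costs, so the agents cannot observe this decrease. For continuous games with differentiable costs, Barakat \cite{Bar26} recently removed the unknown scaling by normalizing each agent's gradient and obtained last-iterate guarantees. Gradient steps, however, cannot detect profitable integer deviations.

Our main contribution, Theorem~\ref{th:main}, is an algorithm with the following properties.
\begin{enumerate}
\item[i)] It attains the conclusions of both theorems of \cite{FFSSS22} at once, with a generalized ordinal potential and inexact responses.
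\item[ii)] If the potential is ordinal and smoothly coupled, and the data are subanalytic (e.g., polynomial), it converges to a single MI-NE, with finite length and at a polynomial rate.
\end{enumerate}
Part i) uses the known device of letting the agent with the largest gain move \cite{CHLZ12}. Part ii) is, to our knowledge, the first result of its kind for nonconvex or mixed-integer ordinal potential games. We borrow blockwise trust regions from \cite{LL20}, where they serve to reach stationary points, and the test for shrinking the radius from direct search \cite{KLT03}. A common radius plays the role of the normalization in \cite{Bar26}. The new ingredients are a long step that certifies, after the fact, that many short steps were efficient, and an exponent that tunes itself to the unknown relation between costs and potential.

We also revisit the method of \cite{FFSSS22}. It converges with finite length for a class of games that includes polynomial exact potential games (Theorem~\ref{th:prox}). On a polynomial ordinal potential game, however, it has an accumulation point that is not an equilibrium, so \cite[Th.~1]{FFSSS22} does not hold as stated (Proposition~\ref{pr:fail}).

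Section~\ref{sec:pre} fixes the setting and collects three lemmas. Section~\ref{sec:alg} contains the algorithms and their analysis, \S\ref{sec:ex} the counterexamples, and \S\ref{sec:con} some open questions.

\section{Problem formulation and preliminaries}\label{sec:pre}

Each agent $i\in\I=\{1,\dots,N\}$ of the game $\Gamma$ chooses $x_i$ in a nonempty compact set $\X_i\subseteq\R^{n_i^c}\times\Z^{n_i^d}$ to minimize a continuous cost $J_i:\X\to\R$, where $\X=\prod_i\X_i\subseteq\R^n$. The \emph{gain} of a deviation and the \emph{gap} of a profile are
\begin{align*}
G_i(\bx,y_i)&\coloneqq J_i(\bx)-J_i(y_i,\bx_{-i}),\\
V(\bx)&\coloneqq\max_{i\in\I}\max_{y_i\in\X_i}G_i(\bx,y_i).
\end{align*}
The function $V$ is continuous. Norms are Euclidean, and we write $\B_i(x_i,r)\coloneqq\{y_i\in\X_i:\|y_i-x_i\|\le r\}$ and $\B(\bx,r)\coloneqq\prod_i\B_i(x_i,r)$.

\begin{definition}
A profile $\bx\in\X$ is an $\epsilon$-MI-NE if $V(\bx)\le\epsilon$, and an MI-NE if $V(\bx)=0$. An \emph{improvement path} is a sequence in $\X$ in which each profile either equals its predecessor or is obtained from it by a unilateral deviation of positive gain. \hfill$\square$
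\end{definition}

\subsection{Exact, ordinal and generalized ordinal potentials}

\begin{definition}[\cite{MS96}]
Let $P:\X\to\R$ be continuous and set $D_i(\bx,y_i)\coloneqq P(\bx)-P(y_i,\bx_{-i})$. Then $P$ is
\begin{itemize}
\item an \emph{exact} potential if $D_i=G_i$;
\item an \emph{ordinal} potential if $G_i>0\iff D_i>0$;
\item a \emph{generalized ordinal} potential if $G_i>0\implies D_i>0$;
\end{itemize}
in each case on $\X\times\X_i$ and for all $i\in\I$. \hfill$\square$
\end{definition}

\begin{assumption}\label{as:gen}
The game $\Gamma$ has a generalized ordinal potential $P$. \hfill$\square$
\end{assumption}

The forcing function postulated in \cite{FFSSS22} then exists automatically. Indeed, for $s>0$ compactness gives
\[
\phi(s)\coloneqq\min\big\{s,\ \inf\{D_i(\bx,y_i):G_i(\bx,y_i)\ge s\}\big\}>0,
\]
where the infimum is over $i$, $\bx$ and $y_i$. Along any improvement path, therefore,
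\begin{equation}\label{eq:count}
\#\{\text{moves of gain}\ge s\}\le\frac{\max P-\min P}{\phi(s)}.
\end{equation}

\subsection{Subanalytic games}

\begin{assumption}\label{as:ord}
The game $\Gamma$ has an ordinal potential $P$ such that
\begin{enumerate}
\item[i)] the graphs of $J_1,\dots,J_N$ and $P$ over $\X$ are subanalytic;
\item[ii)] $P(\bx)=f(\bx)+\sum_ig_i(x_i)$ on $\X$, where $f:\R^n\to\R$ is differentiable and $\nabla f$ is H\"older continuous, with exponent $\alpha\in(0,1]$, on the convex hull of $\X$. \hfill$\square$
\end{enumerate}
\end{assumption}

Item i) holds if the sets $\X_i$ are semialgebraic and each function is semialgebraic or real analytic near $\X$. The functions $J_i$ and $g_i$ need not be Lipschitz, and no constraint qualification is imposed. The Cournot model in \cite[\S IV]{FFSSS22} is an example.

We use two published \L ojasiewicz inequalities. Here $\partial$ denotes the limiting subdifferential.
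\begin{itemize}
\item[(L1)] \cite[Th.~6.4]{BM88} Let $u,v$ be continuous functions with subanalytic graphs on a compact set, with $u^{-1}(0)\subseteq v^{-1}(0)$. Then $|v|\le\kappa|u|^\beta$ for some $\kappa,\beta>0$.
\item[(L2)] \cite[Th.~3.1]{BDL07} Let $F:\R^n\to\R\cup\{+\infty\}$ be subanalytic and continuous on its closed domain, and let $0\in\partial F(\bar\bx)$. There are $c_0>0$ and $\theta\in[0,1)$ such that $\operatorname{dist}(0,\partial F(\bx))\ge c_0|F(\bx)-F(\bar\bx)|^\theta$ for all $\bx\in\operatorname{dom}F$ near $\bar\bx$ with $F(\bx)\ne F(\bar\bx)$.
\end{itemize}

Assumption~\ref{as:ord} is in force in the next three lemmas. We write $s_+=\max\{s,0\}$.

\begin{lemma}\label{le:comp}
There are $\kappa\ge1$ and $\beta\in(0,1]$ such that, on $\X\times\X_i$ and for all $i\in\I$,
\begin{equation}\label{eq:comp}
(D_i)_+\le\kappa(G_i)_+^\beta,\qquad(G_i)_+\le\kappa(D_i)_+^\beta .
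\end{equation}
\end{lemma}
\begin{proof}
The functions $(D_i)_+$ and $(G_i)_+$ have compact subanalytic graphs and the same zeros. Apply (L1) in both directions. Since the functions are bounded, we may lower the exponents and raise the constants to common values.
\end{proof}

The second lemma is a standard metric form of (L2), cf.\ \cite{BDLM10}. It bounds from below what a \emph{joint} move can achieve.

\begin{lemma}\label{le:joint}
Fix $\bar P\in\R$ and put $e\coloneqq P-\bar P$. There are $\theta\in(0,1)$, $c\in(0,\frac12]$ and $\bar e\in(0,1]$ such that, whenever $0<e(\bx)\le\bar e$ and $r>0$, some $\by\in\B(\bx,r)$ satisfies
\[
P(\bx)-P(\by)\ge\min\{e(\bx)/2,\ c\,r\,e(\bx)^\theta\}.
\]
\end{lemma}
\begin{proof}
Let $F=P$ on $\X$ and $F=+\infty$ elsewhere, and put $\mu\coloneqq\operatorname{dist}(0,\partial F(\cdot))$. The graph of $\partial F$ is closed, so $\mu$ is bounded away from zero near any noncritical point. Near critical points (L2) applies. Cover the compact set $\{e=0\}$ by finitely many such neighborhoods. They also cover $\{|e|\le\bar e\}$ for some $\bar e\in(0,1]$. Thus, for some $\theta\in(0,1)$ and $c\in(0,\frac12]$,
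\begin{equation}\label{eq:KL}
\mu(\by)\ge2c\,e(\by)^\theta\quad\text{if }0<e(\by)\le\bar e .
\end{equation}
Set $\lambda=c\,e(\bx)^\theta$, and let $\by$ minimize $P+\lambda\|\cdot-\bx\|$ over the points of $\X$ within distance $r$ of $\bx$. Then $P(\bx)-P(\by)\ge\lambda\|\by-\bx\|$, which settles the case $\|\by-\bx\|=r$. Otherwise $\by$ is a local minimizer of $F+\lambda\|\cdot-\bx\|$. The sum rule \cite[Exercise~10.10]{RW98} then gives $\mu(\by)\le\lambda<2c\,(e(\bx)/2)^\theta$. Since $e(\by)\le\bar e$, \eqref{eq:KL} forces $e(\by)<e(\bx)/2$.
\end{proof}

The third lemma says that, on a small scale, individual optimization is almost as good as joint optimization.

\begin{lemma}\label{le:sweep}
Let $\kappa,\beta$ satisfy \eqref{eq:comp}. There is $K>0$ with the following property. Let $\bx\in\X$, $r>0$, $\delta\ge0$ and $\bx^+\in\B(\bx,r)$. Suppose that for every $i\in\I$ there is $\bu^i\in\B(\bx,r)$ with
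\[
J_i(x_i^+,\bu^i_{-i})\le J_i(y_i,\bu^i_{-i})+\delta\quad\forall y_i\in\B_i(x_i,r).
\]
Then $P(\bx^+)\le P(\by)+K(r^{1+\alpha}+\delta^\beta)$ for all $\by\in\B(\bx,r)$.
\end{lemma}
\begin{proof}
Put $M_i(y_i)\coloneqq\nabla_if(\bx)^\top(y_i-x_i)+g_i(y_i)$. By Assumption~\ref{as:ord}.ii), there is $L$, independent of $\bx$ and $r$, such that
\begin{equation}\label{eq:model}
\Big|P(\by)-f(\bx)-\sum_iM_i(y_i)\Big|\le Lr^{1+\alpha}
\end{equation}
for all $\by\in\B(\bx,r)$. Fix such a $\by$. The hypothesis and \eqref{eq:comp} give $P(x_i^+,\bu^i_{-i})\le P(y_i,\bu^i_{-i})+\kappa\delta^\beta$. By \eqref{eq:model},
\[
M_i(x_i^+)\le M_i(y_i)+\kappa\delta^\beta+2Lr^{1+\alpha}.
\]
Sum over $i$ and apply \eqref{eq:model} to $\bx^+$ and to $\by$.
\end{proof}

\section{Convergent algorithms for MI-NEPs}\label{sec:alg}

We first present the new method, which restricts the length of a deviation. We then return to the method of \cite{FFSSS22}, which penalizes it.

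\subsection{Inexact trust-region responses in ordinal potential games}

\begin{definition}
Given $r\in(0,\infty]$ and $\delta\ge0$, an \emph{$(r,\delta)$-response} of agent $i$ at $\bx$ is a point of $\B_i(x_i,r)$ that minimizes $J_i(\cdot,\bx_{-i})$ over this set up to an additive error of at most $\delta$. \hfill$\square$
\end{definition}

\begin{algorithm}[t]
\caption{Self-tuning trust-region BR method}\label{alg:main}
\DontPrintSemicolon
\SetArgSty{}
Choose $\bx\in\X$, $\sigma>0$ and tolerances $\epsilon_k\ge0$. Set $m\coloneqq1$\;
\For{stage $k=1,2,\dots$}{
Set $R\coloneqq2^{-k}$, $r\coloneqq R^{m^2}$, $\delta\coloneqq r^m$\;
\Repeat{the round is a failure}{
\textbf{S1.} All agents compute an $(\infty,\epsilon_k)$-response. If the largest gain is at least $\sigma/k$, one agent attaining it moves, and the round ends here as a \emph{jump}\;
\textbf{S2.} Perform $R/r$ sweeps. In a sweep, each agent in turn computes an $(r,\delta)$-response and adopts it if its gain is positive\;
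\textbf{S3.} All agents compute an $(R,\delta)$-response. If the largest gain is at least $R^m$, one agent attaining it moves, and the round is a \emph{success}. Otherwise it is a \emph{failure}\;
}
\If{the stage had a jump, or more than $R^{1/m-1}$ successes}{Set $m\coloneqq m+1$\;}
}
\end{algorithm}

In Algorithm~\ref{alg:main}, responses are always computed at the current profile, and a \emph{round} is one pass of the inner loop. Note that $R/r$ is an integer. As in \cite{FFSSS22}, an agent needs only its own cost, the current profile and the maximum of $N$ scalars. Since $r\le R<1$, steps S2 and S3 leave the integer variables fixed, so only S1 involves mixed-integer optimization.

Let $\bx^t$ be the profile after $t$ responses have been computed and any resulting move has been made. Then $\{\bx^t\}_{t\ge0}$ is an improvement path that lists every profile visited.

\begin{theorem}\label{th:main}
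Let $\epsilon_k\to\epsilon\ge0$, and consider any run of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[i)] Under Assumption~\ref{as:gen}, every stage is finite and $\limsup_tV(\bx^t)\le\epsilon$. Hence every accumulation point is an $\epsilon$-MI-NE.
\item[ii)] Under Assumption~\ref{as:ord}, $\sum_t\|\bx^{t+1}-\bx^t\|<\infty$, and there are an $\epsilon$-MI-NE $\bx^*$ and constants $C,\nu>0$ such that
\[
\|\bx^t-\bx^*\|\le C\,t^{-\nu}\quad\text{for all }t\ge1 .
\]
\end{enumerate}
In ii), the integer variables therefore change only finitely often, and the limit is an exact MI-NE if $\epsilon=0$. \hfill$\square$
\end{theorem}

\begin{proof}
i) Each jump or success in stage $k$ contains a move of gain at least $\min\{\sigma/k,R^m\}$. By \eqref{eq:count}, the stage is finite.

Let a round of stage $k$ start at $\bx$, and let $\gamma$ be the largest gain found in S1. Then $V(\bx)\le\gamma+\epsilon_k$. Either $\gamma<\sigma/k$, or a move of gain $\gamma$ is executed. By \eqref{eq:count}, for each $s>0$ only finitely many rounds have $\gamma\ge s$. So $\limsup V\le\epsilon$ along the starting profiles of the rounds. Every other profile lies in $\B(\bx,2R)$, where $\bx$ is the starting profile of its round. Since $R\to0$ and $V$ is uniformly continuous, i) follows.

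ii) Let $\bar P\coloneqq\lim_tP(\bx^t)$, and take $e,\theta,c,\bar e$ from Lemma~\ref{le:joint}. Along the path, $e$ is nonnegative and decreases to zero. By \eqref{eq:comp}, if the algorithm executes a move of gain at least $\gamma$ from $\bx$, then
\begin{equation}\label{eq:cert}
e(\bx)\ge(\gamma/\kappa)^{1/\beta}.
\end{equation}
We claim that $m$ is bounded. Suppose instead that $m\to\infty$. In Steps 1--3 we consider only stages so late that $e\le\bar e$ throughout and $\beta m\ge2\ge1+\alpha$. The constants $C_j$ do not depend on the stage.

\emph{Step 1: a failure bounds $e$ from above.} Let $\bx$ be the last profile of a stage. Since S3 failed, no agent can gain more than $R^m+\delta\le2R^m$ within distance $R$. Lemma~\ref{le:sweep} with $\bx^+=\bu^i=\bx$ gives
\[
P(\bx)-P(\by)\le3KR^{1+\alpha}\quad\forall\by\in\B(\bx,R).
\]
If $e(\bx)>0$, Lemma~\ref{le:joint} provides a $\by$ for which the left side is at least $cR\,e(\bx)$, because $cR\le\frac12$ and $e(\bx)\le1$. In any case $e(\bx)\le3KR^\alpha/c$. The next stage halves $R$, and $e$ does not increase. Hence, throughout every late stage,
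\begin{equation}\label{eq:upper}
e\le C_1R^\alpha .
\end{equation}

\emph{Step 2: jumps stop.} By \eqref{eq:cert} and \eqref{eq:upper}, a jump in stage $k$ requires $(\sigma/(\kappa k))^{1/\beta}\le C_12^{-\alpha k}$. This is false for large $k$.

\emph{Step 3: successes are few.} Consider a successful round. Its last move has gain at least $R^m$. By \eqref{eq:cert} and monotonicity, $e\ge(R^m/\kappa)^{1/\beta}$ at all profiles of the \emph{preceding} step S2. At these profiles,
\[
r^\alpha/e\le\kappa^{1/\beta}R^{\alpha m^2-m/\beta}.
\]
The right side tends to zero as $k\to\infty$. In late stages we therefore have, at the same profiles,
\begin{equation}\label{eq:small}
r\le r^\alpha\le e,\qquad2Kr^\alpha\le\tfrac c2\,e\le\tfrac c2\,e^\theta .
\end{equation}

Take a sweep of this round, leading from $\bx$ to $\bx^+$. Its intermediate profiles lie in $\B(\bx,r)$. If an agent declines its response, then its current strategy is at least as good and is itself an $(r,\delta)$-response. So Lemma~\ref{le:sweep} applies, with $\delta^\beta=r^{\beta m}\le r^{1+\alpha}$. Choosing $\by$ by Lemma~\ref{le:joint} and using \eqref{eq:small}, we get
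\begin{align*}
e(\bx)-e(\bx^+)&\ge\min\{e(\bx)/2,\,c\,r\,e(\bx)^\theta\}-2Kr^{1+\alpha}\\
&\ge\tfrac c2\,r\,e(\bx)^\theta .
\end{align*}
By concavity of $s\mapsto s^{1-\theta}$,
\[
e(\bx)^{1-\theta}-e(\bx^+)^{1-\theta}\ge(1-\theta)\,c\,r/2 .
\]
The $R/r$ sweeps of a successful round thus lower $e^{1-\theta}$ by at least $(1-\theta)cR/2$. By \eqref{eq:upper}, a late stage has at most $C_2R^{\alpha(1-\theta)-1}$ successes. Since $1/m\to0$ and $R\to0$, this is eventually smaller than $R^{1/m-1}$.

By Steps 2 and 3, late stages do not increase $m$. This contradicts $m\to\infty$ and proves the claim.

\emph{Step 4: length and rate.} We now know that $m$ is constant from some stage on. By the update rule for $m$, each later stage has no jump and at most $R^{1/m-1}+1\le2R^{1/m-1}$ rounds. A round without a jump has length at most $(N+1)R$. So a late stage $k$ has length at most $2(N+1)2^{-k/m}$, and these bounds are summable. The path converges to some $\bx^*$, which is an $\epsilon$-MI-NE by i). Moreover,
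\[
\|\bx^t-\bx^*\|\le C_32^{-k/m}\quad\text{for all $t$ in stage $k$.}
\]
A round computes at most $N(2+R/r)\le3NR^{1-m^2}$ responses, so a late stage computes at most $6NR^{-m^2}$. Hence $t\le C_42^{km^2}$ in stage $k$, and the rate holds with $\nu=1/m^3$.
\end{proof}

The final value of $m$ need not be large enough for Steps 1--3 to apply. It grows only while the run keeps jumping or travelling far. The constants $C$ and $\nu$ depend on the run, and $\nu$ may be small, so we do not claim practical efficiency at high accuracy. Moderate accuracy costs no more than with greedy BR: by \eqref{eq:count}, a $(\sigma+\epsilon_1)$-MI-NE is reached after at most $(\max P-\min P)/\phi(\sigma)$ jumps, before any sweep is made.

\subsection{Exact proximal responses in exact potential games}

In \cite[Alg.~1]{FFSSS22}, the agents $i=1,\dots,N$ update in turn by
\begin{equation}\label{eq:prox}
x_i^{k+1}\in\operatorname*{argmin}_{y_i\in\X_i}\ J_i(y_i,\bu^{k,i}_{-i})+\tau_k\rho_i(y_i-x_i^k).
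\end{equation}
Here $\bu^{k,i}=(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_N^k)$, and $\rho_i$ is a continuous integer-compatible regularization function, for instance any norm. Given $\tau_0>0$ and $\omega\in(0,1)$, the penalty parameter follows
\begin{equation}\label{eq:tau}
\tau_{k+1}=\max\{\omega\tau_k,\min\{\tau_k,d_k\}\},
\end{equation}
where $d_k\coloneqq\max_i\rho_i(x_i^{k+1}-x_i^k)$. This simpler scheme suffices when gains and potential decrements are comparable.

\begin{assumption}\label{as:ex}
Assumption~\ref{as:ord} holds with $\alpha=1$, and \eqref{eq:comp} holds with $\beta=1$. For some $\ell\ge1$, we have $\|\xi\|/\ell\le\rho_i(\xi)\le\ell\|\xi\|$ for all $i\in\I$ and $\xi\in\X_i-\X_i$. \hfill$\square$
\end{assumption}

Exact and weighted potentials have $\beta=1$. The condition on $\rho_i$ covers all norms, as well as the separable logarithmic, power, exponential and logistic penalties in \cite[\S II-B]{FFSSS22}.

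\begin{theorem}\label{th:prox}
Under Assumption~\ref{as:ex}, every sequence generated by \eqref{eq:prox}--\eqref{eq:tau} has finite length and converges to an MI-NE. \hfill$\square$
\end{theorem}

\begin{proof}
Comparing $x_i^{k+1}$ with $x_i^k$ in \eqref{eq:prox}, using \eqref{eq:comp} and summing over $i$ gives
\begin{equation}\label{eq:desc}
P(\bx^k)-P(\bx^{k+1})\ge\frac{\tau_k}{\kappa\ell}\|\bx^{k+1}-\bx^k\| .
\end{equation}
Let $\bar P\coloneqq\lim_kP(\bx^k)$ and $e_k\coloneqq P(\bx^k)-\bar P$. The sequence $\tau_k$ is nonincreasing. If its limit were positive, \eqref{eq:desc} would give $d_k\to0$, hence $\tau_{k+1}=\omega\tau_k$ for large $k$, which is absurd. So $\tau_k\to0$.

Take a large $k$ with $\tau_{k+1}<\tau_k$, and set $r=2\ell\tau_k$. Then $d_k<\tau_k$, so $\bx^{k+1}\in\B(\bx^k,r/2)$. By \eqref{eq:prox}, Lemma~\ref{le:sweep} applies to $\bx^k$ and $\bx^{k+1}$ with $\delta=\tau_k\ell r\le r^2$. Therefore $P(\bx^{k+1})-P(\by)\le2Kr^2$ for all $\by\in\B(\bx^{k+1},r/2)$. Lemma~\ref{le:joint} yields
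\[
\min\{e_{k+1}/2,\ c\,r\,e_{k+1}^\theta/2\}\le2Kr^2 .
\]
Since $\tau_k\le\tau_{k+1}/\omega$, we get $e_{k+1}\le C_1\tau_{k+1}^p$, where $p\coloneqq\min\{2,1/\theta\}>1$ and $C_1$ is independent of $k$. At the remaining indices $\tau_k$ does not change and $e_k$ does not increase. Thus $e_k\le C_1\tau_k^p$ for all large $k$. If $e_k>0$, then \eqref{eq:desc} and concavity give
\begin{align*}
\|\bx^{k+1}-\bx^k\|&\le C_2\,e_k^{-1/p}(e_k-e_{k+1})\\
&\le C_3\big(e_k^{1-1/p}-e_{k+1}^{1-1/p}\big).
\end{align*}
If $e_k=0$, the sequence is constant from then on by \eqref{eq:desc}. Hence the length is finite, and $\bx^k$ and all $\bu^{k,i}$ converge to one profile $\bx^*$. Passing to the limit in \eqref{eq:prox} gives $J_i(\bx^*)\le J_i(y_i,\bx^*_{-i})$ for all $i$ and all $y_i\in\X_i$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

We now test the hypotheses of both theorems. Each agent controls one scalar and is named after it. The first two games use, for $a,b\in[0,1]$ and $z\in\{0,1\}$, the polynomial
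\[
Q(a,b,z)\coloneqq(17-z)b^2+16(1+z)(a-b)^2 .
\]
For $z=0$ its minimizer in $a$ is $a=b$. For $z=1$ it equals $48(b-2a/3)^2+32a^2/3$. Also,
\begin{equation}\label{eq:switch}
Q(a,b,1)-Q(a,b,0)=16(a-b)^2-b^2 .
\end{equation}
The first example is in the spirit of Powell's cycling example for coordinate descent \cite{Pow73}, but it survives the proximal penalty.

\begin{proposition}\label{pr:fail}
There is a polynomial game satisfying Assumption~\ref{as:ord} on which \eqref{eq:prox}--\eqref{eq:tau}, with $\rho_i=|\cdot|$, has an accumulation point $\bar\bx$ with $V(\bar\bx)\ge1$. \hfill$\square$
\end{proposition}

\begin{proof}
The agents are, in order, $v,w,a,b,z$, with $v,w\in\{0,1\}$. Let $\lambda=10^{-6}$ and
\begin{gather*}
P=Q+(b^2/2-w)(v-z)^2,\\
J_v=6P,\qquad J_w=J_z=P,\\
J_a=(1-z)P+\lambda zP^3,\quad J_b=zP+\lambda(1-z)P^3 .
\end{gather*}
With the rivals fixed, each cost is a strictly increasing function of $P$, so $P$ is an ordinal potential. Start at $(0,0,1,1,0)$ with $\tau_0=1$ and $\omega=\frac12$. We show by induction that, at the start of iteration $k$,
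\begin{equation}\label{eq:inv}
\begin{gathered}
w=0,\qquad0<b\le a\le\tfrac32b,\qquad b^2\le5\tau_k,\\
v\ne z\implies\tau_k<3b^2 .
\end{gathered}
\end{equation}
This holds for $k=0$. Assume it for some $k$.

A mismatch $v\ne z$ costs agent $v$ exactly $3b^2$, so $v=z$ after its turn. Agent $w$ is then indifferent, and the penalty keeps it at $0$. Agents $a$ and $b$ now face $P=Q$. One of them has cost $Q$ and updates by
\begin{align*}
a&\leftarrow\min\{a,\ b+\tau_k/32\}&&\text{if }z=0,\\
b&\leftarrow\min\{b,\ 2a/3+\tau_k/96\}&&\text{if }z=1 .
\end{align*}
Both updates preserve $0<b\le a\le\frac32b$. On this cone, $Q\le24b^2$, $|\partial_aQ(a,b,1)|\le32b$ and $|\partial_bQ(a,b,0)|\le34b$. The other agent has the convex cost $\lambda Q^3$. At its turn $b$ is still unchanged, and the derivative of this cost has modulus at most $3\lambda\cdot24^2\cdot34\,b^5<b^2/5\le\tau_k$. So this agent does not move.

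Let $\gamma$ be the gain of agent $z$ from switching, at the updated $(a,b)$. If $z=0$, then $\gamma=b^2/2-16(a-b)^2$ and $0\le a-b\le\tau_k/32$. If $z=1$, then $\gamma=16(a-b)^2-3b^2/2$ and $0\le b/2-(a-b)\le\tau_k/64$. Since $b,\tau_k\le1$, in both cases
\[
b^2/2-\tau_k/4\le\gamma\le5b^2/2 .
\]
If $z$ switches, then $d_k=1$, so $\tau_{k+1}=\tau_k\le\gamma<3b^2$. If it does not, then $v=z$ and $\gamma\le\tau_k$, so $b^2\le5\tau_k/2\le5\tau_{k+1}$. As $b$ never increases, \eqref{eq:inv} holds for $k+1$.

Suppose that $z$ switches only finitely often. Then eventually only one of $a,b$ moves, and it does so monotonically. Hence $d_k\to0$, and $\tau_k\to0$ by \eqref{eq:tau}. By \eqref{eq:inv}, both $a$ and $b$ tend to zero, although one of them is frozen at a positive value. So $z$ switches infinitely often. Each switch produces an iterate $\bx^{k+1}$ with $v\ne z$ and $w=0$. At any accumulation point of these iterates, agent $w$ gains $1$ by deviating.
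\end{proof}

This game meets the hypotheses of \cite[Th.~1]{FFSSS22}. The proof given there derives $\|\bx^{k+1}-\bx^k\|\to0$ under the temporary hypothesis $\inf_k\tau_k>0$, and uses it again after that hypothesis has been refuted. The argument remains valid along the iterations at which $\tau_k$ decreases, since $d_k<\tau_k$ there. The example also shows that Theorem~\ref{th:prox} fails without $\beta=1$.

The next two results apply to every algorithm that proceeds by unilateral improvements.

\begin{proposition}\label{pr:gen}
There is a polynomial game with semialgebraic strategy sets and a polynomial generalized ordinal potential in which, from some initial profile, no improvement path converges to an MI-NE. \hfill$\square$
\end{proposition}

\begin{proof}
Let $J_a=(1-z)Q$, $J_b=zQ$ and $J_z=Q$, so that $Q$ is a generalized ordinal potential. An equilibrium with $z=0$ has $a=b$, and one with $z=1$ has $b=2a/3$. In both cases, optimality of $z$ and \eqref{eq:switch} force $a=b=0$.

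Start at $(a,b,z)=(1,1,0)$. On an improvement path, $b$ is frozen while $z=0$, and $a$ is frozen while $z=1$. By \eqref{eq:switch}, a switch to $z=1$ requires $|a-b|<b/4$, hence $0<b<4a/3$. Agent $b$ can then only move closer to $2a/3$, so these inequalities persist while $z=1$. Thus $b>0$ always, and $a>0$ whenever $z=1$. Along a convergent path $z$ is eventually constant, so one of $a,b$ is frozen at a positive value. The limit is not an MI-NE.
\end{proof}

\begin{proposition}\label{pr:tame}
There is an exact potential game satisfying Assumption~\ref{as:ord}.ii) with $\alpha=1$ in which, from some initial profile, no improvement path converges to an MI-NE. \hfill$\square$
\end{proposition}

\begin{proof}
Let $a,b\in\{0\}\cup\{(-\frac12)^j:j\ge0\}$, $z\in\{-1,1\}$ and $q\coloneqq(za,zb)$. All costs equal $H(q)\coloneqq\|q\|^2h(q/\|q\|)$, with $H(0)=0$, where $h$ is smooth on the unit circle. Then $\nabla H$ is Lipschitz. The directions of
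\[
q_1=(1,1),\quad q_2=(-\tfrac12,1),\quad q_3=(-\tfrac12,-\tfrac12)
\]
are isolated among the feasible directions of $q$. So we can choose $h$ such that $H(q_1)=4$, $H(q_2)=3$, $H(q_3)=2$, and $h=16$ in all other feasible directions.

A deviation changes one entry of $q$ or the sign of $q$. From $q=sq_j$ with $s>0$, it leads to a point of norm at least $s/2$. The cost there is at least $4s^2$, which is no improvement, unless the point lies on one of the three special rays. The deviations that reach these rays are
\begin{gather*}
sq_1\to sq_2\text{ or }2sq_3,\qquad sq_2\to sq_1\text{ or }sq_3,\\
sq_3\to sq_2\text{ or }\tfrac s2q_1 .
\end{gather*}
In each case exactly one is profitable, which gives the chain $sq_1\to sq_2\to sq_3\to\frac s2q_1$. These moves are feasible: they multiply $a$ by $-\frac12$, then multiply $b$ by $-\frac12$, then flip $z$. An improvement path from $(1,1,1)$ therefore either stops at a profile that is not an equilibrium or flips $z$ infinitely often.
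\end{proof}

\section{Conclusion}\label{sec:con}

In subanalytic mixed-integer games with a smoothly coupled ordinal potential, agents who know only their own costs can converge to a single Nash equilibrium along an improvement path of finite length. With exact potentials and a Lipschitz coupling gradient, the proximal method of \cite{FFSSS22} already does so. With generalized ordinal potentials, Algorithm~\ref{alg:main} still approaches the equilibrium set, while convergence to one equilibrium can be impossible.

We do not know whether Assumption~\ref{as:ord}.ii) can be removed, or what the best exponent $\nu$ is. Shared constraints also remain open, because Lemma~\ref{le:sweep} uses the product structure of $\X$.

\end{document}
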